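# The Nyquist Limit of Sampled Feedforward for DOS-Resilient String-Stable Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Denial-of-Service (DOS) a homogeneous linear platoon can withstand when its proportional-derivative radar loop is fixed, each packet carries one sample of the sender's command, and the feedforward is computed from received packets alone. String stability means an $\mathcal L_2$ bound independent of the platoon length. Let $\Gamma$ be the radar-only transfer function between consecutive vehicles. If the attacker must let $\nu$ packets per second through on each link, the infimum of the amplification per vehicle, over all causal feedforward laws and all topologies, is $\max\{1,\max_{\Omega\ge\pi\nu}|\Gamma(j\Omega)|\}$. When $\Gamma$ amplifies exactly the band $(0,\Omega_c)$, string stability is impossible below the Nyquist rate $\Omega_c/\pi$ and achievable above it, for any known bound on the bursts. The law that achieves it is linear and listens to a finite, possibly large, number of predecessors. With enough samples per packet, every positive rate suffices, even on predecessor-only links.

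## I. Introduction

### A. Background

Cooperative Adaptive Cruise Control (CACC) adds a radio feedforward to the radar loop of Adaptive Cruise Control (ACC) [2]. At short time gaps, the radar loop alone typically amplifies traffic waves, and string stability [3] relies on the radio. A jammer can therefore make disturbances grow along a platoon in which every vehicle remains stable.

Merco, Ferrante, and Pisu [1] measure resilience to such attacks by the *maximum allowable number of successive packet dropouts* (MANSD), and they ask for its largest achievable value. They fix a Zero Order Hold (ZOH) and obtain lower bounds from matrix inequalities. This leaves open how much loss *any* receiver could tolerate, and what sets that limit.

### B. Related Work

Sampling and delays in the CACC of [2] are analyzed in [4]. Event-triggered transmission is treated in [5] and, under DOS, in [6]. Random losses and delays are considered in [7], [8], and a fallback that changes the use of the radar is proposed in [9]. These works concern particular controller structures. The impossibility result of [10] covers general controllers, but concerns strings without absolute velocity feedback.

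For a single plant, [11] describes DOS by its average frequency and duration, and [12] shows that predictors can remove nearly all restrictions on these averages. Mirkin [13] characterizes $H_\infty$ performance under intermittent sampling when both sampler and hold are free. In a platoon, the difficulty is to obtain bounds that are uniform in the number of vehicles. To our knowledge, an exact delivery rate for this problem has not been published.

We use several existing ideas. Oscillations hidden by sampling are classical [14], as is the recovery of band-limited signals from past samples [15], [16]. One connected vehicle that compensates for several predecessors is the head-to-tail architecture of Ge and Orosz [17]. The benefit of non-identical controllers is also studied in [18].

### C. Contributions

We keep the vehicles and the radar loop of [1], and we let the feedforward depend only on received packets. Our standing assumption is that the radar loop is stable and amplifies only frequencies below the Nyquist frequency of the unjammed network. The contributions are as follows.

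- For the one-sample packets of [1], we find the optimal exponential amplification rate at every guaranteed delivery rate. The lower bound covers nonlinear and time-varying laws on any topology (Theorem 1). Linear laws with finite look-ahead approach it, and they give string stability above the Nyquist rate (Theorem 2).
- For gains that amplify a single band $(0,\Omega_c)$ and arbitrary transmission phases, we obtain the exact MANSD, apart from one boundary case (Corollary 1). The gain search of [1] then reduces to three candidates (Proposition 2).
- We show that the limit comes from the packet format. Sufficiently long packets remove it at every positive time gap, using predecessor-only links (Theorem 3).

Sampling theory alone does not give Theorem 2. The signals are not band-limited, the estimates must be causal, and the radar loops amplify estimation errors. Our main tool is an estimator whose error nevertheless decays geometrically along the string (Proposition 1).

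Our positive results differ from [1] in three respects. They bound the gain of the whole string rather than that of each link, the feedforward is not the same in every vehicle, and Theorem 2 uses several predecessors. They are existence results, and their constants may be large.

Section II presents the model and Section III states the problem. Section IV contains the results and proofs. Section V evaluates them on the example of [1], and Section VI concludes.

### D. Notation

Signals are defined on $[0,\infty)$ and extended by zero to negative times. The $\mathcal L_2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $*$ is convolution. The set $\mathcal W$ consists of the locally absolutely continuous $y$ on $[0,\infty)$ with $y,\dot y\in\mathcal L_2$. Such signals tend to zero and satisfy $|y(0)|\le\|y\|+\|\dot y\|$. For a stable transfer function $P$, $Py$ is the zero-state response and $\|P\|_\infty$ is the $H_\infty$ norm. Real and imaginary parts are $\Re$ and $\Im$. The letter $C$ denotes constants that may depend on the model, the attack class, and the design, but not on the platoon length, the particular attack, or the signals.

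## II. Modeling

### A. Platooning Dynamics

Vehicles $\mathcal V_0,\dots,\mathcal V_m$ obey $\dot q_i=v_i$, $\dot v_i=a_i$, and $\tau_d\dot a_i=-a_i+u_i$, with $\tau_d>0$. The spacing error is $e_i=q_{i-1}-q_i-d_0-hv_i$, where $h>0$ is the time gap and $d_0$ is a constant. Each follower applies

$$h\dot u_i=-u_i+\omega_i,\qquad \omega_i=k_pe_i+k_d\dot e_i+f_i+w_i. \tag{1}$$

Here $f_i$ is the feedforward and $w_i\in\mathcal L_2$ represents radar errors. In [1], $w_i=0$ and $f_i$ is the last received value of $u_{i-1}$. Differentiating $e_i$ gives

$$\tau_d\dddot e_i+\ddot e_i=u_{i-1}-\omega_i. \tag{2}$$

The leader satisfies $h\dot u_0=-u_0+\omega_0$ with arbitrary $\omega_0\in\mathcal L_2$. The states are $x_0=u_0$ and $x_i=(e_i,\dot e_i,\ddot e_i,u_i)$.

Let $p(s)=\tau_ds^3+s^2+k_ds+k_p$, and define

$$\Lambda=\frac1{1+hs},\quad S=\frac{s^2(1+\tau_ds)}{p(s)},\quad S_1=\frac Ss,\quad \Gamma=\Lambda(1-S)=\frac{k_p+k_ds}{(1+hs)p(s)}. \tag{3}$$

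Up to free responses that are linear in $x_i(0)$, equations (1) and (2) read

$$\omega_i=u_{i-1}+S(f_i+w_i-u_{i-1}),\qquad u_i=\Lambda\omega_i. \tag{4}$$

Thus $\Gamma$ maps $u_{i-1}$ to $u_i$ when there is no feedforward. For $\Omega>0$, direct expansion shows that $1-|\Gamma(j\Omega)|^2$ has the sign of $\Pi(\Omega^2)$, where

$$\begin{aligned}\Pi(y)={}&h^2\tau_d^2y^3+\big[h^2(1-2\tau_dk_d)+\tau_d^2\big]y^2\\&+\big[h^2(k_d^2-2k_p)+1-2\tau_dk_d\big]y+k_p(h^2k_p-2).\end{aligned} \tag{5}$$

Let $\Omega_c$ be the square root of the largest positive root of $\Pi$, with $\Omega_c=0$ if there is none. Then $|\Gamma(j\Omega)|<1$ for $\Omega>\Omega_c$.

We call the gains *single-band* if $|\Gamma(j\Omega)|>1$ throughout $(0,\Omega_c)$. By Descartes' rule of signs, this holds whenever $0<h^2k_p<2$ and $2\tau_dk_d\le1+\tau_d^2/h^2$.

### B. Communication Network and DOS Attacks

Except in Section IV-D, a packet sent by $\mathcal V_l$ at time $t$ carries the single number $u_l(t)$. It arrives at once or is lost. Consecutive transmissions of a vehicle are at least $T_s>0$ apart. The following is assumed throughout.

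**Assumption 1.** The polynomial $p$ is Hurwitz, that is, $k_p>0$ and $k_d>\tau_dk_p$. Moreover, $\Omega_c<\pi/T_s$.

### C. Adversarial Model of DOS Attacks

An attack specifies the set $\mathbb T\subset[0,\infty)$ of reception instants on each link. Different links may have different sets.

Let $0<\nu\le1/T_s$ and $\kappa\ge1$. An attack belongs to $\mathcal D(\nu,\kappa)$ if, on every link, the points of $\mathbb T$ are at least $T_s$ apart and

$$\#\big(\mathbb T\cap(a,b]\big)\ge\nu(b-a)-\kappa\qquad\text{for all }0\le a<b. \tag{6}$$

Thus $\nu$ is the guaranteed delivery rate, and $\kappa$ limits the bursts.

We write $\mathcal D_\Delta$ for the model of [1], in which transmissions have period $T_s$ and each link loses at most $\Delta$ packets in a row. We allow arbitrary transmission phases, as the free timer states in the hybrid model of [1] do. Remark 2 treats synchronized phases. With $T=(\Delta+1)T_s$, we have $\mathcal D_\Delta\subset\mathcal D(1/T,1)$.

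## III. Controller Outline and Problem Formulation

### A. Admissible Networked Controllers

A feedforward law is *admissible* if $f_i(t)$ is a deterministic function of $t$ and of the senders, instants, and values of the packets received by $\mathcal V_i$ up to time $t$, and if $f_i$ is locally square integrable. It may be nonlinear, have unlimited memory, depend on $i$ and $m$, and use any set of links. The radar acts only through (1).

The $u_i$ are continuous, and bounded intervals contain finitely many receptions. Hence the closed loop has a unique solution, obtained from one reception to the next.

### B. Proposed Networked Controller

We divide the followers into consecutive groups of $M\ge2$ vehicles. Only the last vehicle of a group uses a feedforward. All groups run the same law, which uses packets from the $M$ vehicles ahead of that last vehicle. We call this a *group law*.

Number the vehicles of a group $1,\dots,M$, and give index $0$ to the vehicle ahead of it. Vehicle $M$ tries to apply

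$$f^\circ=\sum_{n=0}^{M-1}\Lambda^{M-1-n}u_n. \tag{7}$$

By (4), this signal supplies all the feedforward omitted inside the group. From rest and without radar errors, it gives $u_M=\Lambda^Mu_0$, as with perfect communication. The task is to approximate (7) causally from the packets that survive.

### C. Problem Formulation

Let $\Xi^2=\sum_{i=0}^m|x_i(0)|^2+\sum_{i=1}^m\|w_i\|^2$. We write $\xi$ for the same quantity formed with the indices $0,\dots,M$ of one group.

**Definition 1 (String stability).** The *string gain* $\gamma_m\in[1,\infty]$ is the smallest constant such that

$$\max_{0\le i\le m}\big(\|\omega_i\|+\|x_i\|\big)\le\gamma_m\big(\|\omega_0\|^2+\Xi^2\big)^{1/2} \tag{8}$$

for all inputs, initial states, and attacks in the given class. The platoon is *string stable* if $\sup_m\gamma_m<\infty$.

This is the length-independent notion of [3], with linear gains and with radar errors included. It implies $e_i(t)\to0$ for every follower.

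**Problem 1.** Find the attack classes for which some admissible law is string stable. For the other classes, find the smallest achievable exponential growth rate of $\gamma_m$.

The answer is expressed through

$$G(\nu)=\max\Big\{1,\ \max_{\Omega\ge\pi\nu}|\Gamma(j\Omega)|\Big\}. \tag{9}$$

## IV. Controller Design

We first construct an attack that no law can counter. We then build the estimator and the law that match it.

### A. A Limit for All Feedforward Laws

**Theorem 1.** Against $\mathcal D(\nu,\kappa)$, every admissible law has $\gamma_m\ge G(\nu)^m$ for all $m$.

*Proof.* We may assume that $G(\nu)>1$ and $\gamma_m<\infty$. The inner maximum in (9) is attained at some $\Omega\in[\pi\nu,\Omega_c)$. With $f_i=w_i=0$, equations (1) and (2) have the solution

$$u_i^\star(t)=\Im\big(\Gamma(j\Omega)^ie^{j\Omega t}\big),\qquad e_i^\star(t)=\Im\Big(\frac{\Gamma(j\Omega)^{i-1}}{p(j\Omega)}e^{j\Omega t}\Big), \tag{10}$$

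with $\omega_i^\star=u_i^\star+h\dot u_i^\star$.

Let the packets of each $\mathcal V_l$ reach all their receivers exactly at the zeros of $u_l^\star$. These zeros have spacing $\pi/\Omega\in[T_s,1/\nu]$, so the attack belongs to $\mathcal D(\nu,1)$.

First apply this attack with zero inputs and zero initial states. By (8), every $\omega_i$ and $x_i$ vanishes, and hence so does every $f_i$. The law therefore outputs zero when it receives zero-valued packets at these instants.

Now start from the initial state of (10), with $w_i=0$. Take $\omega_0=\omega_0^\star$ on $[0,t_1]$ and $\omega_0=0$ afterwards. Trajectory (10) generates the same zero-valued packets, so it is the closed-loop solution on $[0,t_1]$. As $t_1\to\infty$,

$$\|\omega_0\|^2=\tfrac12(1+h^2\Omega^2)t_1+O(1),\qquad \|\omega_m\|^2\ge\tfrac12(1+h^2\Omega^2)|\Gamma(j\Omega)|^{2m}t_1+O(1).$$

Since $\Xi$ does not depend on $t_1$, (8) gives $\gamma_m\ge|\Gamma(j\Omega)|^m$. ∎

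### B. Causal Estimation Along the String

On each link, add fictitious receptions of the value zero at $-T_s,-2T_s,\dots$. At time $t\ge0$, let $\theta_1<\theta_2<\cdots$ be the ages of the received samples.

The interval $(t-\theta_k,t]$ contains $k-1$ receptions. From (6) and $\nu\le1/T_s$, we get $k-1\ge\nu\theta_k-\kappa-1$. The age sequence thus belongs to

$$\Theta=\big\{\theta:\ \theta_1\ge0,\ \ \theta_{k+1}-\theta_k\ge T_s,\ \ \theta_k\le(k+\kappa)/\nu\ \text{ for all }k\big\}, \tag{11}$$

which is compact in the product topology. In particular, $\theta_1\le\bar T:=(1+\kappa)/\nu$.

For $y\in\mathcal W$ and any measurable delay $\vartheta(t)\in[0,\bar\vartheta]$,

$$\|y(\cdot-\vartheta(\cdot))-y\|\le\bar\vartheta\,\|\dot y\|+\bar\vartheta^{1/2}|y(0)|. \tag{12}$$

Indeed, the difference at time $t$ is at most $\int_{t-\bar\vartheta}^t|\dot y|+|y(0)|\mathbf 1_{[0,\bar\vartheta]}(t)$, and Young's inequality applies.

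The first lemma extends a bound on $\Gamma$ from the imaginary axis to exponentially growing waves.

**Lemma 1.** Let $R>0$ and $\bar\rho\ge1$. If $|\Gamma(jR)|<\bar\rho$, then $|\Gamma(s)|<\bar\rho$ whenever $|s|=R$ and $\Re s\ge0$.

*Proof.* Put $y=R^2$ and $\sigma=\Re s\ge0$. On the circle, $|1+hs|^2\ge1+h^2y$ and

$$|k_p+k_ds|^2=K_0+2k_pk_d\sigma,$$

$$|p(s)|^2=P_0+2P_1\sigma+4(k_p+\tau_dk_dy)\sigma^2+8\tau_dk_p\sigma^3,$$

where

$$K_0=k_p^2+k_d^2y,\qquad P_0=(k_p-y)^2+y(k_d-\tau_dy)^2,$$

$$P_1=k_pk_d+k_dy+\tau_dy(y-3k_p).$$

Let $c=\bar\rho^2(1+h^2y)\ge1$. The hypothesis reads $cP_0>K_0$, so it suffices to prove $cP_1\ge k_pk_d$. This is immediate if $y\ge3k_p$. If $y<3k_p$, then

$$P_1K_0-k_pk_dP_0=(k_d-\tau_dk_p)\,y\,\big[k_p(3k_p-y)+k_d^2y+\tau_dk_dy^2\big]>0.$$

Hence $cP_1>k_pk_d\,cP_0/K_0>k_pk_d$. ∎

The second lemma is a uniform version of a classical completeness property of exponentials.

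**Lemma 2.** Let $0<R<\pi\nu$ and $\delta>0$. There exist $N$ and a Borel map $c:\Theta\to\mathbb R^N$, taking finitely many values, such that

$$F_\theta(s)=1-\sum_{k=1}^Nc_k(\theta)e^{-s\theta_k} \tag{13}$$

satisfies $|F_\theta(s)|<\delta$ for all $|s|\le R$ and $\theta\in\Theta$.

*Proof.* Fix $\theta\in\Theta$. Suppose that $1$ is not in the closed span of the functions $e^{-s\theta_k}$, in the uniform norm on the disc $|s|\le R$. By the Hahn–Banach and Riesz theorems, there is a finite complex measure $\mu$ on the disc such that $\varphi(z)=\int e^{-sz}d\mu(s)$ satisfies $\varphi(0)=1$ and $\varphi(\theta_k)=0$ for all $k$. This function is entire, and $\log|\varphi(z)|\le R|z|+O(1)$.

Carleman's formula [19, Sec. 1.2] states that, for a nonzero entire function and $r\to\infty$,

$$\begin{aligned}\sum_{z}\Big(\frac1{|z|}-\frac{|z|}{r^2}\Big)\cos(\arg z)={}&\frac1{\pi r}\int_{-\pi/2}^{\pi/2}\log|\varphi(re^{j\phi})|\cos\phi\,d\phi\\&+\frac1{2\pi}\int_1^r\Big(\frac1{y^2}-\frac1{r^2}\Big)\log|\varphi(jy)\varphi(-jy)|\,dy+O(1),\end{aligned}$$

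where the sum runs over the zeros with $\Re z>0$ and $1\le|z|\le r$.

The right side is at most $(R/\pi)\log r+O(1)$. Every term on the left is nonnegative, and $1/y-y/r^2$ decreases in $y$. Since $\theta_k\le(k+\kappa)/\nu$, the zeros $\theta_k$ alone contribute at least $\nu\log r-O(1)$. This contradicts $R<\pi\nu$.

Hence some finite coefficient vector gives $|F_\theta|<\delta$ on the disc. By conjugate symmetry, its real part does too. The same vector works on a neighborhood of $\theta$ in $\Theta$. Take a finite subcover, pad the vectors with zeros to a common length $N$, and let $c(\theta)$ be the first one that works. ∎

The coefficients in (13) may be very large, so this predictor can greatly amplify high frequencies. The next result combines the predictors of successive vehicles so that the large coefficients enter the error bound only once.

**Proposition 1.** Let $\bar\rho\ge1$ satisfy $\bar\rho>\max_{\Omega\ge\pi\nu}|\Gamma(j\Omega)|$. There exist $\rho\in(0,\bar\rho)$ and $C_\star>0$, both independent of $M$, with the following property. If $f_1=\dots=f_{M-1}=0$, then $\mathcal V_M$ can form causal estimates $\hat u_n$, linear in the received values, such that

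$$\|\hat u_n-u_n\|\le C_\star\rho^n\|\dot u_0\|+C\xi,\qquad 0\le n<M, \tag{14}$$

under every attack in $\mathcal D(\nu,\kappa)$.

*Proof. Step 1: A contour.* Choose $R\in(0,\pi\nu)$ with $|\Gamma(j\Omega)|<\bar\rho$ for $|\Omega|\ge R$. By Lemma 1, the same bound holds on the right half of the circle $|s|=R$.

Let $g$ be the impulse response of $\Gamma$. Since $\Gamma$ is stable and strictly proper, it is uniformly continuous on a half-plane containing the imaginary axis in its interior, and it vanishes at infinity. Hence there exist $\varepsilon\in(0,R)$, $c_g>0$, and $\rho_0\in(0,\bar\rho)$ such that $|g(t)|\le c_ge^{-2\varepsilon t}$ and $|\Gamma|\le\rho_0$ on

$$\mathcal O=\{\Re s=-\varepsilon,\ |s|\ge R\},\qquad \mathcal C=\{|s|=R,\ \Re s\ge-\varepsilon\}.$$

Let $\mathcal I$ be the chord joining the endpoints of the arc $\mathcal C$. Then $\mathcal O\cup\mathcal I$ is the line $\Re s=-\varepsilon$. Orient this line upwards, and orient $\mathcal C$ from its lower to its upper endpoint. Fix $\rho\in(\rho_0,\bar\rho)$.

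*Step 2: An identity for the prediction error.* Take $F_\theta$ from Lemma 2, with $\delta$ to be chosen. For $n\ge1$ and $t\ge0$, define the real kernels

$$\alpha_n^\theta(t)=\frac1{2\pi j}\int_{\mathcal O}F_\theta(s)\Gamma(s)^ne^{st}ds,\qquad \psi_n^\theta(t)=\frac1{2\pi j}\int_{\mathcal I}F_\theta(s)\Gamma(s)^ne^{st}ds.$$

The integrals converge absolutely because $\Gamma(s)=O(|s|^{-3})$. By Laplace inversion, $\alpha_n^\theta+\psi_n^\theta$ is the impulse response of $F_\theta\Gamma^n$. Set

$$\beta_1^\theta=\psi_1^\theta,\qquad \beta_n^\theta=\psi_n^\theta-g*\psi_{n-1}^\theta\quad(n\ge2).$$

We claim that

$$|\alpha_n^\theta(t)|\le A\rho_0^ne^{-\varepsilon t},\qquad |\beta_n^\theta(t)|\le B\delta\rho_0^ne^{-\varepsilon t}, \tag{15}$$

where $A$ and $B$ are independent of $n$ and $\theta$, and $B$ is also independent of $\delta$.

For the first bound, $F_\theta$ is bounded on $\mathcal O$ uniformly in $\theta$, because $c$ takes finitely many values and $\theta_N\le(N+\kappa)/\nu$. Also, $|\Gamma|^n\le\rho_0^{n-1}|\Gamma|$ there, and $|\Gamma|$ is integrable.

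The bound on $\beta_1^\theta$ follows from $|F_\theta|<\delta$ on $\mathcal I$. For $n\ge2$, Cauchy's theorem lets us replace $\mathcal I$ by $\mathcal C$ in both $\psi_n^\theta$ and $\psi_{n-1}^\theta$. This yields

$$\beta_n^\theta(t)=\frac1{2\pi j}\int_{\mathcal C}F_\theta(s)\Gamma(s)^{n-1}\Big[\Gamma(s)e^{st}-\int_0^tg(r)e^{s(t-r)}dr\Big]ds.$$

The bracket equals $\int_t^\infty g(r)e^{-s(r-t)}dr$. For $\Re s\ge-\varepsilon$, its modulus is at most $(c_g/\varepsilon)e^{-2\varepsilon t}$. Since $|F_\theta\Gamma^{n-1}|\le\delta\rho_0^{n-1}$ on $\mathcal C$, (15) follows.

Suppose for now that $u_l=\Gamma^lu_0$ for $0\le l<M$. Telescoping gives $\psi_n^\theta*u_0=\sum_{l=1}^n\beta_l^\theta*u_{n-l}$. Therefore, for $1\le n<M$, every $t\ge0$, and every $\theta\in\Theta$,

$$u_n(t)=\sum_{k=1}^Nc_k(\theta)u_n(t-\theta_k)+(\alpha_n^\theta*u_0)(t)+\sum_{l=1}^n(\beta_l^\theta*u_{n-l})(t). \tag{16}$$

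*Step 3: The estimator.* Let $\hat u_0(t)$ be the last received sample of $u_0$. For $n\ge1$, define recursively

$$\hat u_n(t)=\sum_{k=1}^Nc_k(\theta)u_n(t-\theta_k)+(\alpha_n^\theta*\hat u_0)(t)+\sum_{l=1}^n(\beta_l^\theta*\hat u_{n-l})(t). \tag{17}$$

Here $\theta$ is the age sequence at time $t$ on the link from $\mathcal V_n$ to $\mathcal V_M$, and it is held fixed inside the convolutions. The estimate is measurable and uses only packets received by time $t$.

Let $E_n=\|\hat u_n-u_n\|$, and subtract (16) from (17). The bounds (15) are pointwise and uniform in $\theta$, so Young's inequality applies although $\theta$ varies with time:

$$E_n\le\frac A\varepsilon\rho_0^nE_0+\frac{B\delta}\varepsilon\sum_{l=1}^n\rho_0^lE_{n-l}.$$

Choose $\delta$ so that $(B\delta/\varepsilon)\sum_{l\ge1}(\rho_0/\rho)^l\le1/2$. Induction gives

$$E_n\le\max\{1,2A/\varepsilon\}\,\rho^nE_0.$$

By (12), $E_0\le\bar T\|\dot u_0\|+\bar T^{1/2}|u_0(0)|$. This proves (14) in the present case, with $C_\star=\bar T\max\{1,2A/\varepsilon\}$.

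*Step 4: Initial states and radar errors.* In general, $u_l=\Gamma^lu_0+y_l$, where $y_0=0$, $y_l\in\mathcal W$, and $\|y_l\|+\|\dot y_l\|\le C\xi$. By (12), each signal $y_l(t-\theta_k(t))$ with $k\le N$ has norm at most $C\xi$. By (15), recursion (17) maps these samples to signals of norm at most $C\xi$. Linearity completes the proof. ∎

### C. Exact Conditions for Platooning Stability

A small error in (7) is not enough, because a gain of $1+\epsilon$ per group still grows exponentially. The next lemma shows that an error controlled by $\dot u_0$ allows a gain of at most one.

**Lemma 3.** Suppose that a group law satisfies, for some $\eta\ge0$ and all signals and attacks,

$$\|S(f_M-f^\circ)\|+\|S_1(f_M-f^\circ)\|\le\eta\|\dot u_0\|+C\xi,\qquad \|f_M\|\le C(\|\omega_0\|+\xi). \tag{18}$$

Then $\limsup_m\gamma_m^{1/m}\le(1+\eta/h)^{1/M}$. If $2\eta+\eta^2<h^2$, then

$$\|\omega_M\|^2\le\|\omega_0\|^2+C\xi^2, \tag{19}$$

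and the platoon is string stable.

*Proof.* Since $\omega_0=u_0+h\dot u_0$ and $u_0\in\mathcal W$,

$$\|u_0\|^2+h^2\|\dot u_0\|^2=\|\omega_0\|^2+hu_0(0)^2. \tag{20}$$

Iterating (4) gives $\omega_M=y+S\tilde f+r$, where

$$y=\Lambda^{M-1}u_0,\qquad \tilde f=f_M-f^\circ+\sum_{n=1}^M\Lambda^{M-n}w_n,$$

and the free response satisfies $|r(t)|\le C\xi e^{-t/C}$. We have $y(0)=0$, $\|y\|\le\|u_0\|$, and $\|\dot y\|\le\|\dot u_0\|+C\xi$.

Define $z(t)=(S_1\tilde f)(t)-\int_t^\infty r$. Then $z\in\mathcal W$, $\omega_M=y+\dot z$, and

$$\|z\|+\|\dot z\|\le\eta\|\dot u_0\|+C\xi.$$

The triangle inequality and (20) give

$$\|\omega_M\|\le(1+\eta/h)\|\omega_0\|+C\xi. \tag{21}$$

Integration by parts and (20) give

$$\begin{aligned}\|\omega_M\|^2&=\|y\|^2-2\langle\dot y,z\rangle+\|\dot z\|^2\\&\le\|\omega_0\|^2-(h^2-2\eta-\eta^2)\|\dot u_0\|^2+C\xi\|\dot u_0\|+C\xi^2.\end{aligned}$$

If $2\eta+\eta^2<h^2$, completing the square proves (19).

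Within a group, every $\omega_n$ and $x_n$ is an output of a fixed stable system driven by $\omega_0$, $f_M$, the radar errors, and the initial states. Hence $\|\omega_n\|+\|x_n\|\le C(\|\omega_0\|+\xi)$. The same holds in an incomplete last group.

The last vehicle of each group obeys the leader's equation with its own $\omega_i$ as input, so these estimates apply group after group. Iterating (21) proves the first claim. Each vehicle contributes to at most two of the quantities $\xi$. Summing (19) therefore gives $\|\omega_{lM}\|^2\le\|\omega_0\|^2+C\Xi^2$ for all $l$, which proves string stability. ∎

We now take the estimates of Proposition 1 and apply

$$f_M=\sum_{n=0}^{M-1}\Lambda^{M-1-n}\hat u_n. \tag{22}$$

**Theorem 2.** Let $h>0$, $0<\nu\le1/T_s$, and $\kappa\ge1$. Against $\mathcal D(\nu,\kappa)$, the following hold.

(i) If $\pi\nu>\Omega_c$, then the group law (22) is string stable for all sufficiently large $M$. Each group satisfies (19), so its head-to-tail gain is at most one.

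(ii) For every such $\nu$ and $\kappa$,

$$\inf_{\text{admissible laws}}\ \limsup_{m\to\infty}\gamma_m^{1/m}=G(\nu),$$

and linear group laws approach the infimum.

*Proof.* Let $\chi_k=\|S\Lambda^k\|_\infty+\|S_1\Lambda^k\|_\infty$. By (14) and (20), law (22) satisfies (18) with

$$\eta=\eta_M:=C_\star\sum_{n=0}^{M-1}\chi_{M-1-n}\,\rho^n.$$

Both $S$ and $S_1$ are bounded on the imaginary axis and vanish at zero. Also, $|\Lambda|^k\le1$ there, and $|\Lambda|^k\to0$ uniformly away from zero. Hence $\chi_k\le\chi_0$ and $\chi_k\to0$.

For (i), apply Proposition 1 with $\bar\rho=1$. Then $\rho<1$, so $\eta_M\to0$ by dominated convergence. Lemma 3 gives the claim.

For (ii), take any $\bar\rho>G(\nu)$. Then $\eta_M\le C_\star\chi_0M\bar\rho^M$, and so

$$\limsup_{M\to\infty}(1+\eta_M/h)^{1/M}\le\bar\rho.$$

By Lemma 3, the infimum is at most $G(\nu)$. Theorem 1 gives the reverse inequality. ∎

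The burst allowance $\kappa$ affects the design and its constants, but it does not move the threshold. For successive dropouts, we obtain the following.

**Corollary 1 (Exact MANSD).** Let the gains be single-band with $\Omega_c>0$. Against $\mathcal D_\Delta$, a string stable admissible law exists if $(\Delta+1)T_s<\pi/\Omega_c$. If $(\Delta+1)T_s>\pi/\Omega_c$, then $\gamma_m$ grows at least exponentially for every admissible law. Unless $\pi/(\Omega_cT_s)$ is an integer, the largest tolerable $\Delta$ is therefore

$$\Delta^\star=\Big\lfloor\frac{\pi}{\Omega_cT_s}\Big\rfloor-1. \tag{23}$$

*Proof.* Put $T=(\Delta+1)T_s$.

*Sufficiency:* Apply Theorem 2(i) to $\mathcal D(1/T,1)$.

*Necessity:* Use $\Omega=\pi/T\in(0,\Omega_c)$ in the proof of Theorem 1. The zeros of each $u_l^\star$ are exactly $\Delta+1$ transmission periods apart, so the attack belongs to $\mathcal D_\Delta$. Hence $\gamma_m\ge|\Gamma(j\pi/T)|^m$, where $|\Gamma(j\pi/T)|>1$. ∎

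**Remark 1.** The limit does not collapse at short time gaps. We have

$$\Pi(y)=h^2|p(j\sqrt y)|^2-2k_p+(1-2\tau_dk_d)y+\tau_d^2y^2.$$

If $2\tau_dk_d<1$, it follows that $\Omega_c^2<2k_p/(1-2\tau_dk_d)$ for every $h>0$.

**Remark 2.** Synchronizing the transmitters does not improve the limit as $T_s\to0$. Under the hypotheses of Corollary 1, fix $T>\pi/\Omega_c$ and let $s=\sigma+j\pi/T$. Then $|\Gamma(s)|>1$ for $\sigma$ in some interval $[0,\sigma_0]$.

The argument of $\Gamma(s)$ is real analytic in $\sigma\ge0$. It is not constant, since it is asymptotic to $-3\pi/(T\sigma)$ modulo $2\pi$. For $\Delta+1=T/T_s$ large enough, it is therefore a multiple of $\pi/(\Delta+1)$ at some $\sigma\in[0,\sigma_0]$.

Replace $j\Omega$ by this $s$ in (10). All zeros now lie on the common grid $T_s\mathbb Z$. The proof of Theorem 1 then gives $\gamma_m\ge c|\Gamma(s)|^m$ with $c>0$, because $\int_0^{t_1}e^{2\sigma t}\sin^2(\pi t/T+\phi)\,dt$ is comparable to $\int_0^{t_1}e^{2\sigma t}dt$, uniformly in $\phi$ and $t_1\ge T$.

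**Remark 3.** Theorem 2 also holds for time-stamped packets with delays of at most $d$. The receiver uses only samples of age at least $d$, and their ages satisfy (11) with $\kappa$ replaced by $\kappa+\nu d$.

### D. Longer Packets

The attack of Theorem 1 exploits the fact that a packet reports one instant. We now let each packet carry a fixed finite number of past samples of the sender's command, taken at a period chosen by the designer.

**Theorem 3.** Let $h>0$, $0<\nu\le1/T_s$, and $\kappa\ge1$. There exist a packet format of this kind and a linear group law that is string stable against $\mathcal D(\nu,\kappa)$, in which $\mathcal V_M$ listens only to $\mathcal V_{M-1}$.

*Proof.* Let a packet sent at time $t'$ contain the values $u_{M-1}(kT_f)$ with $kT_f\in[t'-\bar T-T_f,t']$. The latest packet has age at most $\bar T$, so at time $t$ the receiver knows

$$\check u(t)=u_{M-1}\big(T_f\lfloor(t-\bar T)/T_f\rfloor\big).$$

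Apply $f_M=Q\check u$, where $Q$ is stable and proper. Put

$$\Phi=\sum_{n=0}^{M-1}\Lambda^{M-1-n}\Gamma^n,\qquad D=e^{-\bar Ts}Q\,\Gamma^{M-1}-\Phi.$$

By (12) and the decomposition in Step 4 above,

$$f_M-f^\circ=Du_0+y,\qquad \|y\|\le T_f\|Q\|_\infty\|\Gamma\|_\infty^{M-1}\|\dot u_0\|+C\xi.$$

Moreover, $\|Su_0\|+\|S_1u_0\|\le c_S\|\dot u_0\|+C\xi$, where $c_S=\|S_1\|_\infty+\|S_1/s\|_\infty$ is finite. Thus (18) holds with

$$\eta=c_S\|D\|_\infty+\chi_0T_f\|Q\|_\infty\|\Gamma\|_\infty^{M-1}.$$

It remains to make $\eta$ small. Split the impulse response of $\Phi$ at time $\bar T$, so that $\Phi=\Phi_0+e^{-\bar Ts}\Phi_1$. Here $\Phi_1$ is rational, stable, and strictly proper. If $c$ bounds the impulse responses of $\Lambda$ and $\Gamma$, then

$$\|\Phi_0\|_\infty\le M\frac{(c\bar T)^{M-1}}{(M-1)!},$$

which tends to zero as $M\to\infty$.

The function $\Gamma$ has relative degree three and no zero in $\Re s\ge0$. Hence

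$$Q=\Phi_1\,\Gamma^{1-M}(1+\tau_fs)^{3-3M}$$

is stable and proper for $\tau_f>0$. Since $\Phi_1$ is strictly proper, $\|Q\Gamma^{M-1}-\Phi_1\|_\infty\to0$ as $\tau_f\to0$.

Choose first $M$ large, then $\tau_f$ small, and finally $T_f$ small. This gives $2\eta+\eta^2<h^2$, and Lemma 3 applies. ∎

This filter inverts $M-1$ radar loops and can be very sensitive to noise. Its purpose is to identify the packet format as the source of the limit.

### E. Controller Tuning Algorithm

By (23), the gains should minimize $\Omega_c$. In [1, Props. 1 and 2], the gains that meet the pole-placement specification form two line segments with a common endpoint. Our laws leave the radar loop unchanged, so that specification carries over.

**Proposition 2.** Over the convex hull of finitely many single-band gain pairs, $\Omega_c$ is minimized at one of these pairs. Every pair in the hull amplifies all positive frequencies below this minimum.

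*Proof.* For fixed $y>0$, $\Pi(y)$ is convex in $(k_p,k_d)$, since its quadratic part is $h^2(k_p^2+yk_d^2)$. Let $\Omega>0$ be smaller than $\Omega_c$ at every given pair. Then $\Pi(\Omega^2)<0$ at these pairs, and hence on their convex hull. ∎

**Algorithm 1** (for three single-band endpoints).

1. Compute $\Omega_c$ from the cubic (5) at each of the three endpoints.
2. Select the endpoint with the smallest $\Omega_c$. If this value is zero, every $\Delta$ is tolerable. Otherwise, apply Corollary 1.
3. For the required $\Delta$, use (17) and (22) with $M$ such that $2\eta_M+\eta_M^2<h^2$.

## V. Numerical Results

We evaluate (5) and (23) for the example of [1], where $\tau_d=0.1$ s and $T_s=0.05$ s. All the gains below are single-band. These are evaluations of the threshold. We have not computed $M$ or simulated (22).

For $h=0.7$ s and the gains $(k_p,k_d)=(0.2,0.7)$ of [2], we find $\Omega_c\approx0.599$ rad/s. The critical rate is about $0.191$ packets per second, just under 1% of those sent, and $\Delta^\star=103$. Below this rate, $G(\nu)$ rises to $\|\Gamma\|_\infty\approx1.22$ per vehicle. By Remark 1, these gains allow $\Delta=91$ at every positive time gap.

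Table I uses the tuned gains reported in [1].

**Table I.** Dropouts certified in [1] and the exact limit (23).

| $h$ [s] | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 | 1.1 |
|---|---|---|---|---|---|---|---|---|
| $k_p$ | 0.5 | 0.5 | 1.05 | 0.82 | 0.69 | 0.59 | 0.52 | 0.46 |
| $k_d$ | 1.73 | 1.73 | 3.23 | 2.6 | 2.25 | 1.97 | 1.78 | 1.62 |
| $\Omega_c$ [rad/s] | 0.944 | 0.856 | 0.705 | 0.651 | 0.595 | 0.552 | 0.511 | 0.476 |
| $\Delta$ in [1] | 1 | 2 | 4 | 5 | 6 | 7 | 8 | 9 |
| $\Delta^\star$ | 65 | 72 | 88 | 95 | 104 | 112 | 121 | 130 |

The last two rows answer different questions. The values from [1] certify a gain of $\sqrt{1+\epsilon}$ on each link with a ZOH. The values $\Delta^\star$ are exact for Definition 1 over all admissible laws.

Finally, take $h=0.7$ s and the specification of [1], namely slowest real part $-0.367$ and damping ratio at least $0.7$. The three endpoints are approximately $(0.125,0.694)$, $(0.255,0.708)$, and $(1.738,5.088)$. They give $\Delta^\star=131$, $92$, and $146$, respectively. By Proposition 2 and the proof of Corollary 1, 146 is the optimum for Definition 1 over all gains meeting this specification and all admissible laws.

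## VI. Conclusion

With a fixed radar loop and one-sample packets, an attacker can force exactly the amplification that the loop exhibits above the Nyquist frequency of the delivered packets. For single-band gains, this yields the critical delivery rate and the MANSD through one cubic equation. The critical rate does not depend on the burst allowance, and sufficiently long packets remove the limit.

We have not decided whether the string gain can be bounded exactly at the critical rate. It also remains open whether predecessor-only links reach the Nyquist limit with one-sample packets, and how small the look-ahead and the string gain can be made.
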